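# A short solution of the Wiener disorder problem with observable shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener process acquires a drift at one of the arrival times of an observed Poisson process, and the change has to be detected quickly. Sezer (2010) solved the Bayesian version of this problem. The minimal risk is the limit of the iterates of a jump operator, and it is optimal to stop when the conditional probability of the change reaches the root of an integral equation. We give a short new proof of this theorem. The delay cost is charged at the arrival times, and the likelihood ratio between two arrivals is factored through its maximum. The jump operator then becomes an explicit Bellman operator in discrete time, and a single inequality both evaluates it and proves optimality. No differential equation, smooth-fit condition, Itô formula or general theorem on optimal stopping is used. The error bounds, the regularity of the value function and the solution of the variational formulation follow quickly.

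*AMS subject classifications.* Primary 62L10; secondary 62L15, 62C10, 60G40.

*Key words and phrases.* Sequential change detection, optimal stopping, running maximum, Wiener–Hopf factorization.

## 1. Introduction

Consider an observer who watches a Wiener process $X$ together with a Poisson process $N$ of rate $\lambda>0$. The arrival times $T_1<T_2<\cdots$ of $N$ represent shocks, and we put $T_0=0$. At an unobserved time $\Theta$ the drift of $X$ switches from $0$ to a known value $\mu\neq0$. The prior distribution is

$$
\mathbb P^\pi\{\Theta=0\}=\pi,\qquad \mathbb P^\pi\{\Theta=T_n\}=(1-\pi)(1-p)^{n-1}p,\quad n\ge1, \tag{1.1}
$$

with $\pi\in[0,1]$ and $p\in(0,1]$. Given $c>0$, the observer looks for a stopping time $\tau$ of $(X,N)$ that attains

$$
V(\pi):=\inf_\tau R(\tau,\pi),\qquad R(\tau,\pi):=\mathbb P^\pi\{\tau<\Theta\}+c\,\mathbb E^\pi(\tau-\Theta)^+ . \tag{1.2}
$$

In the variational formulation, the expected delay is minimized under a bound on the false alarm probability.

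The classical problem, with an exponential prior and no observed shocks, was solved by Shiryaev [10]. Moustakides [8] introduced observed shocks under a non-Bayesian criterion. Problem (1.2) was posed and solved by Sezer [9], and we know of no other proof of his theorem.

Adapting a method of Dayanik, Poor and Sezer [6], that proof represents the conditional probability of the change as a jump-diffusion and reduces (1.2) to a sequence of stopping problems for its diffusive part. It classifies the boundaries of the diffusion, computes two-sided exit expectations and their one-sided limits, imposes smooth fit, and proves that the resulting candidate is concave. Two verification arguments by Itô's formula follow, one for the diffusion and one for the jump-diffusion.

In this paper two lemmas replace these steps. Lemma 3.1 factors the law of a geometric Brownian motion at an exponential time. Lemma 3.2 compares the risk accumulated up to two consecutive shocks, using the fact that a maximum over a shorter interval is smaller. On the first inter-arrival period it evaluates the jump operator, and summed over all periods it proves optimality. The probabilistic tools are the Cameron–Martin formula, optional sampling, and the strong Markov property of a Wiener–Poisson pair. The full statement of [9], Proposition 4.1, is recovered, including the equation for the threshold and the cases $\pi=0$ and $p=1$.

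The use of running maxima in one-sided stopping problems is not new. It goes back to Darling, Liggett and Taylor [5]. For Lévy processes, Boyarchenko and Levendorskiĭ [2], Surya [11] and Deligiannidis, Le and Utev [7] locate the threshold by means of Wiener–Hopf factors, and Christensen, Salminen and Ta [4] treat general Markov processes. The comparison of maxima in Lemma 3.2 is a form of the argument in these works. Wiener–Hopf steps are iterated in [3] to price American options, and the factors are applied at successive Poisson epochs in [1] to study exit problems. The jump operator and the reference measure are those of [9]. Our contribution is the observation that, once the delay is charged at the shocks, this comparison applies directly to the Bayes risk on each period and the resulting inequalities telescope.

Section 2 describes the reference measure. Section 3 contains the two lemmas, and Section 4 deduces the main result. Section 5 treats the variational formulation. The Appendix holds two computations that the main result does not need.

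## 2. Problem description

Write $q:=1-p$, with $q^0=1$, and let $h(\pi):=1-\pi$ and $\mathbb S(\pi):=\pi+p(1-\pi)$. If $\pi=1$, stopping at once has zero risk, so we assume $\pi<1$ in all computations.

We work on the canonical space of $(X,N,\zeta)$, where $\zeta$ is the index of the shock that causes the change. Under $\mathbb P^\pi$,

$$
X_t=W_t+\mu(t-\Theta)^+,\qquad \Theta=T_\zeta .
$$

Here $W$ is a standard Wiener process, $W$, $N$ and $\zeta$ are independent, and the weights $\rho_i:=\mathbb P^\pi\{\zeta=i\}$ are given by (1.1). Stopping times refer to the filtration $\mathbb F=\{\mathcal F_t\}$ of $(X,N)$ and may be infinite. The right-continuous version of $\mathbb F$ can be used equally well.

Let $\mathbb P_0$ be the measure under which $(N,\zeta)$ has the same law and $X$ is an independent standard Wiener process. Put

$$
L_t:=\exp\{\mu X_t-\mu^2t/2\}.
$$

By the Cameron–Martin formula, applied conditionally on $(N,\zeta)$, the density of $\mathbb P^\pi$ with respect to $\mathbb P_0$ on $\mathcal F_t\vee\sigma(\zeta)$ is $L_t/L_{t\wedge\Theta}$. By optional sampling, $t$ may be replaced by a stopping time $\sigma$ on the event $\{\sigma<\infty\}$. Under $\mathbb P_0$, the variable $\zeta$ is independent of $(X,N)$. Hence, for every $\mathcal F_\sigma$-measurable $\xi\ge0$ that vanishes on $\{\sigma=\infty\}$,

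$$
\mathbb E^\pi[\xi;\,\zeta=i]=\rho_i\,\mathbb E_0\big[\xi\,L_\sigma/L_{\sigma\wedge T_i}\big]. \tag{2.1}
$$

Define

$$
A_t:=\sum_{i>N_t}\rho_i=(1-\pi)q^{N_t},\qquad D_t:=\sum_{i\le N_t}\rho_i\frac{L_t}{L_{T_i}},\qquad \Pi_t:=\frac{D_t}{A_t+D_t}.
$$

Summing (2.1) over $i>N_\sigma$ and over $i\le N_\sigma$ gives $\mathbb E^\pi[\xi;\sigma<\Theta]=\mathbb E_0[\xi A_\sigma]$ and $\mathbb E^\pi[\xi;\sigma\ge\Theta]=\mathbb E_0[\xi D_\sigma]$. Thus $\Pi_t=\mathbb P^\pi\{\Theta\le t\mid\mathcal F_t\}$ is the conditional probability process, and

$$
\mathbb E^\pi[\xi\,h(\Pi_\sigma)]=\mathbb E^\pi[\xi;\,\sigma<\Theta]=(1-\pi)\,\mathbb E_0[\xi\,q^{N_\sigma}]. \tag{2.2}
$$

Whenever $q^n>0$, the odds $\Phi:=\Pi/(1-\Pi)=D/A$ satisfy

$$
\Phi_t=\Phi_s\frac{L_t}{L_s}\quad\text{for }T_n\le s\le t<T_{n+1},\qquad \Phi_{T_{n+1}}=\frac{\Phi_{T_{n+1}-}+p}{q}. \tag{2.3}
$$

If $p=1$, then $\Pi=1$ and $\Phi=\infty$ from $T_1$ on. For $b\in(0,\infty)$, let

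$$
\tau_b:=\inf\{t\ge0:\Phi_t\ge b\}=\inf\{t\ge0:\Pi_t\ge b/(1+b)\}.
$$

Since $\Phi$ is right-continuous and jumps only upward, $\{\tau_b\le t\}=\{\sup_{s\le t}\Phi_s\ge b\}$. So $\tau_b$ is a stopping time.

## 3. Dynamic programming operator

Let $w$ be a Borel function with $0\le w\le h$. Suppose that observation ends at the $n$th shock, and that an observer who has not stopped before then pays $w(\Pi_{T_n})$. The risk of $\tau$ becomes

$$
R_n(\tau,w):=\mathbb E^\pi\Big[c(\tau\wedge T_n-\Theta)^++1_{\{\tau<T_n\wedge\Theta\}}+1_{\{\tau\ge T_n\}}w(\Pi_{T_n})\Big]<\infty .
$$

The first two terms increase with $n$. By (2.2), the third has expectation at most $(1-\pi)q^n$. Therefore

$$
R_0(\tau,w)=w(\pi)\qquad\text{and}\qquad\lim_{n\to\infty}R_n(\tau,w)=R(\tau,\pi). \tag{3.1}
$$

The jump operator is $J[w](\pi):=\inf_\tau R_1(\tau,w)$, with $J[w](1)=0$. By (2.2) and Fubini's theorem,

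$$
J[w](\pi)=\inf_\tau\mathbb E^\pi\Big[\int_0^{\tau\wedge T_1}c\,\Pi_t\,dt+1_{\{\tau<T_1\}}h(\Pi_\tau)+1_{\{\tau\ge T_1\}}w\big(\mathbb S(\Pi_{T_1-})\big)\Big]. \tag{3.2}
$$

In [9], this infimum is restricted to stopping times of the diffusion that agrees with $\Pi$ on $[0,T_1)$. The restriction has no effect for the functions considered below: only $\tau\wedge T_1$ matters in (3.2), and a first passage time will be shown to attain the infimum.

### 3.1. An explicit operator

Let $m>1$ be the larger root of $m(m-1)=2\lambda/\mu^2$. For a Borel function $f\ge0$ on $[0,\infty)$, put

$$
\widehat f(x):=(m-1)\int_0^1f(xy)\,y^{m-2}\,dy .
$$

Let $M:=\max_{t\le T_1}L_t$. The next lemma is the classical Wiener–Hopf factorization of Brownian motion with drift.

**Lemma 3.1.** *We have $\mathbb P_0\{M\ge y\}=y^{-m}$ for $y\ge1$, and*

$$
\mathbb E_0f(xL_{T_1})=\mathbb E_0\widehat f(xM)\qquad\text{for all }x\ge0\text{ and all Borel }f\ge0 .
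$$

*Proof.* Let $\sigma$ be the time at which $L$ first reaches $y$. Up to $\sigma$, the martingale $e^{-\lambda t}L_t^m$ is bounded by $e^{-\lambda t}y^m$. Optional sampling gives $y^{-m}=\mathbb E_0e^{-\lambda\sigma}=\mathbb P_0\{\sigma\le T_1\}=\mathbb P_0\{M\ge y\}$.

Let $I$ be an auxiliary variable, independent of $M$, with density $(m-1)y^{m-2}$ on $(0,1)$. For purely imaginary $z$,

$$
\mathbb E_0L_{T_1}^z=\frac{\lambda}{\lambda-\mu^2z(z-1)/2}=\frac{m}{m-z}\cdot\frac{m-1}{m-1+z}=\mathbb E_0(MI)^z .
$$

So $L_{T_1}$ and $MI$ have the same law, and integrating out $I$ completes the proof. $\square$

Let $\mathcal U$ be the set of continuous, nondecreasing, concave functions $u:[0,\infty)\to[0,1]$. We pass from odds to probabilities by

$$
\bar u(\pi):=(1-\pi)\,u\Big(\frac{\pi}{1-\pi}\Big),\qquad \bar u(1):=0 .
$$

Then $0\le\bar u\le h$, and the constant function $1$ corresponds to $h$. For $u\in\mathcal U$, define

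$$
G_u(x):=\frac{c}{\lambda}\,x+q\,u\Big(\frac{x+p}{q}\Big),\qquad Ku(x):=\mathbb E_0\big[1\wedge\widehat G_u(xM)\big]. \tag{3.3}
$$

The second term of $G_u$ is read as $0$ if $q=0$.

With $\kappa:=c(m-1)/(\lambda m)$, the function $\widehat G_u(x)-\kappa x$ is continuous, nondecreasing and concave, and it takes values in $[0,q]$. Hence $\widehat G_u$ is strictly increasing, and there is a unique $b[u]$ such that

$$
\widehat G_u(b[u])=1;\qquad\text{moreover,}\quad p/\kappa\le b[u]\le1/\kappa . \tag{3.4}
$$

**Remark 3.1.** It is immediate from (3.3) that $K$ maps $\mathcal U$ into itself, preserves order, and satisfies $\|Ku-Ku'\|\le q\|u-u'\|$ in the supremum norm. Since the support of $M$ is $[1,\infty)$, we have $Ku(x)=1$ if and only if $x\ge b[u]$.

**Remark 3.2.** The thresholds in [9] are defined as the roots in $(0,1)$ of

$$
B[w](r):=\int_0^r\frac{2\,y^m(1-y)^{1-m}}{\mu^2y^2(1-y)^2}\big[\lambda h(y)-cy-\lambda w(\mathbb S(y))\big]\,dy .
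$$

Take $w=\bar u$ and substitute $s=y/(1-y)$. The bracket equals $\lambda(1-y)(1-G_u(s))$, and $dy=(1-y)^2\,ds$. With $x=r/(1-r)$ we get

$$
B[\bar u](r)=m(m-1)\int_0^xs^{m-2}\big(1-G_u(s)\big)\,ds=m\,x^{m-1}\big(1-\widehat G_u(x)\big).
$$

Thus $B[\bar u]$ has exactly one root in $(0,1)$, namely $b[u]/(1+b[u])$.

### 3.2. Solving the stopping problem between two shocks

**Lemma 3.2.** *For every $u\in\mathcal U$, every $n\ge0$ and every stopping time $\tau$,*

$$
R_{n+1}(\tau,\bar u)\ \ge\ R_n\big(\tau,\overline{Ku}\big),
$$

*with equality if $\tau=\tau_{b[u]}$. In particular, the case $n=0$ gives $J[\bar u]=\overline{Ku}$.*

*Proof.* Write $G=G_u$ and $b=b[u]$, and let $\Delta$ be the left side minus the right side. Split the event $\{\tau\ge T_n\}$ according to whether the observer halts before the next shock or continues:

$$
H:=\{T_n\le\tau<T_{n+1}\},\qquad C:=\{\tau\ge T_{n+1}\}.
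$$

*Step 1: charging the delay at the shock.* The delay incurred between $T_n$ and $T_{n+1}$ is $1_{\{\zeta\le n\}}(\tau\wedge T_{n+1}-\tau\wedge T_n)$. The process $N_t-\lambda t$ is a $\mathbb P^\pi$-martingale in the filtration $\mathcal F_t\vee\sigma(\zeta)$, and $N_{\tau\wedge T_{n+1}}-N_{\tau\wedge T_n}=1_C$. By optional sampling, followed by (2.1) with $\sigma=T_{n+1}$, this delay has expectation

$$
\lambda^{-1}\,\mathbb P^\pi\big(C\cap\{\zeta\le n\}\big)=\lambda^{-1}\,\mathbb E_0[D_{T_{n+1}-};\,C]. \tag{3.5}
$$

If $p=1$ and $n\ge1$, then $\Theta\le T_n$ and $\Pi_{T_n}=\Pi_{T_{n+1}}=1$. In this case $\Delta$ is $c$ times (3.5). It is nonnegative, and it vanishes for $\tau_b$ because $\tau_b\le T_1$.

In all other cases $a:=(1-\pi)q^n>0$ and $D_{T_{n+1}-}=a\,\Phi_{T_{n+1}-}$. By (2.2), the remaining terms of $\Delta$ are

$$
a\,\mathbb P_0(H)+a\,\mathbb E_0[q\,u(\Phi_{T_{n+1}});\,C]-a\,\mathbb E_0[Ku(\Phi_{T_n});\,H\cup C].
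$$

Adding the delay cost and using (2.3), we obtain

$$
\Delta/a=\mathbb P_0(H)+\mathbb E_0[G(\Phi_{T_{n+1}-});\,C]-\mathbb E_0[Ku(\Phi_{T_n});\,H\cup C]. \tag{3.6}
$$

The variable $G(\Phi_{T_{n+1}-})$ is $\mathbb P_0$-integrable, since $\mathbb E_0D_{T_{n+1}-}=\mathbb P^\pi\{\zeta\le n\}\le1$ by (2.1).

*Step 2: comparing maxima.* For $s\in[T_n,T_{n+1})$, let

$$
\Phi^*_s:=\sup\{\Phi_t:s\le t<T_{n+1}\}.
$$

Under $\mathbb P_0$, the increments of $(X,N)$ after a stopping time $\sigma$ form a copy of $(X,N)$ independent of $\mathcal F_\sigma$. So by (2.3), on $\{T_n\le\sigma<T_{n+1}\}$, the conditional law of $(\Phi_{T_{n+1}-},\Phi^*_\sigma)$ given $\mathcal F_\sigma$ is the law of $(xL_{T_1},xM)$ with $x=\Phi_\sigma$.

Apply Lemma 3.1 with $\sigma=T_n$ on $H\cup C\in\mathcal F_{T_n}$, and with $\sigma=\tau$ on $H\in\mathcal F_\tau$. This gives

$$
\begin{aligned}
\mathbb E_0[G(\Phi_{T_{n+1}-});\,H\cup C]&=\mathbb E_0[\widehat G(\Phi^*_{T_n});\,H\cup C],\\
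\mathbb E_0[G(\Phi_{T_{n+1}-});\,H]&=\mathbb E_0[\widehat G(\Phi^*_\tau);\,H]\ \le\ \mathbb E_0[\widehat G(\Phi^*_{T_n});\,H].
\end{aligned}
$$

The inequality holds because $\Phi^*_\tau\le\Phi^*_{T_n}$ and $\widehat G$ is increasing. Subtracting the second line from the first, we find

$$
\begin{aligned}
\mathbb P_0(H)+\mathbb E_0[G(\Phi_{T_{n+1}-});\,C]
&\ge\mathbb P_0(H)+\mathbb E_0[\widehat G(\Phi^*_{T_n});\,C]\\
&\ge\mathbb E_0[1\wedge\widehat G(\Phi^*_{T_n});\,H\cup C]\\
&=\mathbb E_0[Ku(\Phi_{T_n});\,H\cup C].
\end{aligned}
$$

By (3.6), $\Delta\ge0$.

Finally, let $\tau=\tau_b$. On $H$, the process $\Phi$ is below $b$ before $\tau$ and $\Phi_\tau\ge b$, so $\Phi^*_\tau=\Phi^*_{T_n}\ge b$. On $C$, we have $\Phi^*_{T_n}\le b$. Since $\widehat G(b)=1$, every inequality above is then an equality. $\square$

## 4. The value function and an optimal detection rule

Define $v_0:=h$ and $v_{n+1}:=J[v_n]$. The following result is Proposition 4.1 of [9], together with the error bound in Lemma 4.1 of that paper.

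**Proposition 4.1.** *The functions $v_n$ decrease to a limit $v_\infty$, which satisfies $J[v_\infty]=v_\infty$ and*

$$
0\le v_n(\pi)-v_\infty(\pi)\le(1-p)^n(1-\pi),\qquad \pi\in[0,1].
$$

*The equation $B[v_\infty](r)=0$ has a unique root $\pi_\infty$ in $(0,1)$, and $\{v_\infty=h\}=[\pi_\infty,1]$. For every $\pi\in[0,1]$ we have $V(\pi)=v_\infty(\pi)$, and the rule $\inf\{t\ge0:\Pi_t\ge\pi_\infty\}$ attains the infimum in (1.2).*

*Proof.* Let $u_0:=1$ and $u_{n+1}:=Ku_n$. By Lemma 3.2, $v_n=\bar u_n$. By Remark 3.1, $0\le u_n-u_{n+k}\le q^n$ for all $n,k\ge0$. Hence $u_n$ decreases uniformly to a function $u_\infty\in\mathcal U$ with $Ku_\infty=u_\infty$ and $0\le u_n-u_\infty\le q^n$.

Put $v_\infty:=\bar u_\infty$, $b_\infty:=b[u_\infty]$ and $\pi_\infty:=b_\infty/(1+b_\infty)$. The first two sentences of the proposition now follow from Lemma 3.2 and Remarks 3.1 and 3.2.

For any stopping time $\tau$, Lemma 3.2 with $u=u_\infty$ and (3.1) give

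$$
v_\infty(\pi)=R_0(\tau,v_\infty)\le R_1(\tau,v_\infty)\le R_2(\tau,v_\infty)\le\cdots\ \longrightarrow\ R(\tau,\pi),
$$

with equality throughout when $\tau=\tau_{b_\infty}$. $\square$

The optimal rule has finite mean, because its risk is at most $1$ and $\mathbb E^\pi\Theta<\infty$. The analytic properties of $V$ played no part in the proof. They can be read off from $u_\infty=Ku_\infty$, as the Appendix shows.

**Remark 4.1.** The function $V$ is continuous and concave on $[0,1]$. It is $C^1$ on $(0,1)$ and $C^2$ on $(0,1)\setminus\{\pi_\infty\}$. The expression

$$
\tfrac12\mu^2\pi^2(1-\pi)^2V''(\pi)+\lambda\big[V(\mathbb S(\pi))-V(\pi)\big]+c\pi \tag{4.1}
$$

is zero on $(0,\pi_\infty)$ and positive on $(\pi_\infty,1)$.

**Remark 4.2.** For $n\ge1$, let $b_n:=b[u_{n-1}]$, so that $\pi_n:=b_n/(1+b_n)$ is the root of $B[v_{n-1}]$. Then $\pi_n\nearrow\pi_\infty$, and

$$
0\le b_\infty-b_n\le q^n/\kappa,\qquad R(\tau_{b_n},\pi)\le v_n(\pi)\le V(\pi)+q^n(1-\pi).
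$$

In particular, the threshold $\pi_n$ is $\varepsilon$-optimal as soon as $q^n\le\varepsilon$.

*Proof.* The functions $\widehat G_{u_{n-1}}$ decrease with $n$ and exceed $\widehat G_{u_\infty}$ by at most $q^n$. Since $\widehat G_{u_\infty}(x)-\kappa x$ is nondecreasing, the claims about the thresholds follow from (3.4). For $\tau=\tau_{b_n}$ and every $k\ge0$, Lemma 3.2 gives

$$
R_{k+1}(\tau,v_n)\le R_{k+1}(\tau,v_{n-1})=R_k(\tau,v_n).
$$

By (3.1), $R(\tau,\pi)\le v_n(\pi)$. $\square$

## 5. Variational formulation

Fix $\alpha\in(0,1)$. We minimize $\mathbb E^\pi(\tau-\Theta)^+$ subject to $\mathbb P^\pi\{\tau<\Theta\}\le\alpha$. Put $\alpha_0:=1-\pi$ if $\pi>0$, and $\alpha_0:=q$ if $\pi=0$. When $\alpha\ge\alpha_0$, the rule $\tau=0$ (respectively $\tau=T_1$) is admissible and has no delay. For $\alpha<\alpha_0$ we use, as in [9], the Lagrange multiplier argument of [10]. It needs the following two facts.

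**Lemma 5.1.** *The false alarm probability $F(b):=\mathbb P^\pi\{\tau_b<\Theta\}$ is continuous on $(0,\infty)$, with $F(0+)=\alpha_0$ and $F(\infty)=0$.*

*Proof.* By (2.1), $F(b)=\mathbb P_0\{\tau_b<\Theta\}$. Let

$$
Z:=\sup_{t<\Theta}\Phi_t=\max_{n<\zeta}\Phi^*_{T_n},
$$

with $Z:=0$ if $\zeta=0$. This variable is almost surely finite. Given $\mathcal F_{T_n}$, the variable $\Phi^*_{T_n}$ is a fixed multiple of a copy of $M$, so $Z$ has no atoms in $(0,\infty)$.

Since $\{Z>b\}\subset\{\tau_b<\Theta\}\subset\{Z\ge b\}$, the function $F(b)=\mathbb P_0\{Z>b\}$ is continuous and vanishes at infinity. Finally, $\{Z>0\}$ equals $\{\zeta\ge1\}$ if $\pi>0$ and $\{\zeta\ge2\}$ if $\pi=0$. In both cases its probability is $\alpha_0$. $\square$

**Remark 5.1.** The optimal threshold $b_\infty$ depends continuously on $c\in(0,\infty)$ and takes every value in $(0,\infty)$. The proof is in the Appendix.

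Now let $\alpha<\alpha_0$. Choose $b$ with $F(b)=\alpha$, and then $c$ with $b_\infty=b$. For every admissible $\tau$, Proposition 4.1 gives

$$
\alpha+c\,\mathbb E^\pi(\tau_b-\Theta)^+=R(\tau_b,\pi)\le R(\tau,\pi)\le\alpha+c\,\mathbb E^\pi(\tau-\Theta)^+ .
$$

Thus $\tau_b$ solves the variational problem.

## Appendix: Remaining proofs

*Proof of Remark 4.1.* Write $u=u_\infty$ and $G=G_{u_\infty}$. Continuity of $V=\bar u$ follows from the continuity and boundedness of $u$. The map $u\mapsto\bar u$ preserves affine functions and infima, so $V$ is concave.

For $x>0$, the identity $u=Ku$ and the law of $M$ give

$$
u(x)=m\,x^m\int_x^\infty\big(1\wedge\widehat G(y)\big)\,y^{-m-1}\,dy,\qquad
\widehat G(x)=(m-1)\,x^{1-m}\int_0^xG(y)\,y^{m-2}\,dy .
$$

Hence

$$
xu'=m\,(u-1\wedge\widehat G),\qquad x\widehat G'=(m-1)(G-\widehat G).
$$

So $u$ is $C^1$ on $(0,\infty)$ and $C^2$ away from $b_\infty$. On $(0,b_\infty)$, these two equations give $x^2u''=m(m-1)(u-G)$. On $(b_\infty,\infty)$, we have $u=1$ and $G\ge\widehat G>1$.

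With $x=\pi/(1-\pi)$ we have $V''(\pi)=u''(x)/(1-\pi)^3$. Therefore (4.1) equals

$$
\lambda(1-\pi)\Big[\frac{x^2u''(x)}{m(m-1)}-u(x)+G(x)\Big],
$$

and the claim follows. $\square$

*Proof of Remark 5.1.* We indicate the dependence on $c$ by a superscript. For $c\le c'$, (1.2) gives $V^c\le V^{c'}\le(c'/c)V^c$. The same inequalities then hold for $u_\infty$ and, by (3.3), for $\widehat G_{u_\infty}$. So $\widehat G_{u_\infty}(x)$ is continuous in $c$ for each $x$. It is strictly increasing in $x$, and therefore the point $b_\infty$ at which it crosses the level $1$ is continuous in $c$.

Since $\kappa$ is proportional to $c$, the bounds in (3.4) show that $b_\infty\to\infty$ as $c\to0$ and $b_\infty\to0$ as $c\to\infty$. $\square$

## References

[1] Albrecher, H. and Ivanovs, J. (2017). Strikingly simple identities relating exit problems for Lévy processes under continuous and Poisson observations. *Stochastic Process. Appl.* **127** 643–656.

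[2] Boyarchenko, S. and Levendorskiĭ, S. (2004). Real options and the universal bad news principle. Working paper, Univ. Texas at Austin.

[3] Boyarchenko, S. and Levendorskiĭ, S. (2005). American options: the EPV pricing model. *Ann. Finance* **1** 267–292.

[4] Christensen, S., Salminen, P. and Ta, B. Q. (2013). Optimal stopping of strong Markov processes. *Stochastic Process. Appl.* **123** 1138–1159.

[5] Darling, D. A., Liggett, T. and Taylor, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* **43** 1363–1368.

[6] Dayanik, S., Poor, H. V. and Sezer, S. O. (2008). Multisource Bayesian sequential change detection. *Ann. Appl. Probab.* **18** 552–590.

[7] Deligiannidis, G., Le, H. and Utev, S. (2009). Optimal stopping for processes with independent increments, and applications. *J. Appl. Probab.* **46** 1130–1145.

[8] Moustakides, G. V. (2008). Sequential change detection revisited. *Ann. Statist.* **36** 787–807.

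[9] Sezer, S. O. (2010). On the Wiener disorder problem. *Ann. Appl. Probab.* **20** 1537–1566. arXiv:1010.4617.

[10] Shiryaev, A. N. (1978). *Optimal Stopping Rules.* Springer, New York.

[11] Surya, B. A. (2007). An approach for solving perpetual optimal stopping problems driven by Lévy processes. *Stochastics* **79** 337–361.
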